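# Nearly Optimal Zero-Error Computation of the Rank Profile Matrix on Every Real or Complex Bruhat Cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m\times n$ matrices with a given rank profile matrix $E$ form a generalized Bruhat cell. We attach to $E$ a weight $\Phi(E)$, a sum of asymptotic ranks of rectangular matrix products whose formats are read from the positions of the ones of $E$. Over any field and for any $\varepsilon>0$, a single deterministic algorithm, which is not told $E$, computes the rank profile matrix in $O((m+n)^\varepsilon(mn+\Phi(E)))$ operations. Conversely, over $\mathbb R$ or $\mathbb C$, if an algebraic computation tree never errs and has cost at most $\lambda$ on the cell of $E$, then $\Phi(E)=O(\lambda\log^3(m+n)+mn)$. This holds even if the tree is designed for this one cell and is Las Vegas or nondeterministic. In this model, our algorithm is therefore optimal on all cells simultaneously, up to a factor $(m+n)^\varepsilon$ and the cost of reading the input. As a special case, over any field, a PLUQ decomposition revealing the rank profile matrix of a matrix of rank $r\ge1$ costs one $m\times r$ by $r\times n$ product, up to the same factor.

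## 1 Introduction

Let $A$ be an $m\times n$ matrix of rank $r$ over a field $\mathrm K$. An $r$-sub-permutation matrix has $r$ ones, in distinct rows and columns, and zeros elsewhere. Dumas, Pernet and Sultan (2016) showed that exactly one such matrix has the same ranks as $A$ on all leading sub-matrices. This is the *rank profile matrix* $\mathcal R_A$. It contains the row and column rank profiles of all these sub-matrices, and it is the middle factor of the generalized Bruhat decomposition. More precisely, the *Bruhat cell* of a sub-permutation matrix $E$ is
$$\mathcal C_E=\{A:\mathcal R_A=E\}=\{LEU\},$$
where $L$ and $U$ range over the nonsingular lower and upper triangular matrices (see Miller and Sturmfels, 2005, Ch. 15).

**Rank sensitive algorithms.** Let $\omega$ be the exponent of matrix multiplication. Fast elimination for rank deficient matrices goes back to Ibarra et al. (1982). Its cost was brought to $O(mnr^{\omega-2})$ by Storjohann (2000); see also Jeannerod et al. (2013). Dumas et al. (2016) obtain $\mathcal R_A$ within this bound. Building on Storjohann and Yang (2015), they also give a Monte Carlo algorithm of cost $(r^\omega+mn)^{1+o(1)}$.

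These bounds depend on $\mathcal R_A$ only through its number of ones, although cells of equal rank can be very different. The cell of the anti-diagonal permutation consists of anti-triangular matrices and is recognized without arithmetic. The cell of the identity is defined by the nonvanishing of $n$ minors. We ask what each cell costs, and whether one algorithm can achieve this cost on all of them.

**Lower bounds.** Baur and Strassen (1983) and Bürgisser et al. (1991) proved that several problems of linear algebra are as hard as matrix multiplication. Lickteig (1990) studied decision problems of this kind. In characteristic zero, Andrews (2022) bounds the complexity of every nonzero polynomial in a determinantal ideal from below by the border rank of a square product. Chen (2026) shows that verifying a real square product deterministically has exponent $\omega$. These results do not distinguish between cells of the same rank. With a randomized verifier, Dumas et al. (2019) certify $\mathcal R_A$ in quadratic time.

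**Contributions.**

1. We define a weight $\Phi(E)$ for every sub-permutation matrix $E$.
2. Over any field, we compute $\mathcal R_A$ deterministically in $O((m+n)^\varepsilon(mn+\Phi(\mathcal R_A)))$ operations.
3. Over $\mathbb R$ and $\mathbb C$, we prove a lower bound for each $E$ which matches this cost, up to the factor $(m+n)^\varepsilon$ and the term $mn$. It applies to all algebraic computation trees that never err, including those that only check a certificate. For deterministic trees over $\mathbb C$ it holds on almost every matrix of the cell.
4. We deduce that the bound $O(mnr^{\omega-2})$ for the PLUQ decomposition can be replaced, up to the same factor, by the cost of one rectangular product.

Items 2 and 3 form an instance optimality result in the spirit of Afshani et al. (2017), an instance being a cell. They hold whatever the values of the square and rectangular exponents are. If $\omega=2$, all cells have nearly the cost of reading the input. We claim no lower bound for Monte Carlo algorithms, in positive characteristic, or for bit complexity.

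**Organization.** Section 2 defines the weight and states the main theorem. Section 3 gives the algorithm and Section 4 the lower bound. Section 5 returns to bounds in terms of the rank.

**Notations.** We set $N=m+n$. The sub-matrix of $A$ on rows $I$ and columns $J$ is $A_{I,J}$, and $*$ stands for all indices. Sub-matrices keep their original indices and order. The identity and anti-diagonal permutation matrices are $\mathrm{Id}_k$ and $\mathrm{Rev}_k$. The *pivots* of $E$ are the positions $p=(\mathrm{row}\,p,\mathrm{col}\,p)$ of its ones. We write $(i,j)\prec(i',j')$ if $i<i'$ and $j<j'$. For sets of positions, $P\prec Q$ means that $p\prec q$ for all $p\in P$ and $q\in Q$.

## 2 The weight of a rank profile matrix

### 2.1 Rectangular products

Let $\langle a,b,c\rangle$ be the tensor of the $a\times b$ by $b\times c$ product. The asymptotic rank of a tensor $T$ is $\widetilde R(T)=\lim_h R(T^{\otimes h})^{1/h}$, where $R$ is the tensor rank. We put
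$$\mu(a,b,c)=\widetilde R(\langle a,b,c\rangle),$$
with $\mu=0$ if an argument is zero.

We use the following standard facts (Bürgisser et al., 1997, Ch. 14, 15 and 20). Asymptotic rank does not increase under restriction. Over $\mathbb C$, a limit of tensors of rank at most $\rho$ has asymptotic rank at most $\rho$. The function $\mu$ is symmetric, nondecreasing and submultiplicative, and it depends only on the characteristic. For positive arguments, $ab\le\mu(a,b,c)\le abc$ and $\mu(a,a,a)=a^\omega$. In particular, multiplying one argument by an integer $k$ multiplies $\mu$ by at most $k$.

The next lemma is also essentially known. The argument for (2) and (3) is that of Schönhage (1981).

**Lemma 1.**

1. For fixed $\mathrm K$ and $\varepsilon>0$, and $a,b,c\le N$, a product of format $(a,b,c)$ costs $O(N^\varepsilon\mu(a,b,c))$ operations.
2. For every integer $\tau\ge1$, $\ \tau\mu(a,b,c)\le\mu(\tau a,\tau b,c)$.
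3. If $T=\bigoplus_t\langle a_t,b_t,c_t\rangle$ with $a_t,b_t,c_t\le N$, then $\sum_t\mu(a_t,b_t,c_t)=O(\widetilde R(T)\log^3N)$.

*Proof.* Fix an integer $d$, let $z=\lceil(\log_2N)/d\rceil$, and round $a,b,c$ up to powers of $2^z$. This multiplies $\mu$ by at most $2^{3z}$. The resulting tensor is the $z$-th power of one of the finitely many tensors $T_0=\langle2^i,2^j,2^k\rangle$ with $0\le i,j,k\le d$. Choose $h$ with $R(T_0^{\otimes h})\le(2\widetilde R(T_0))^h$ for all of them. Recursion on the corresponding bilinear algorithm costs $O(z2^z\widetilde R(T_0)^z)=O(z2^{4z}\mu(a,b,c))$. Taking $d>4/\varepsilon$ gives (1).

Write $\sigma\odot S$ for the direct sum of $\sigma$ copies of a tensor $S\ne0$, and let $\rho\ge\sigma$ be its rank. Then $\sigma\odot S^{\otimes(h+1)}$ is a restriction of $\rho\odot S^{\otimes h}$, hence of $\lceil\rho/\sigma\rceil\odot(\sigma\odot S^{\otimes h})$. Therefore $\widetilde R(S)\le2\rho/\sigma$. Taking $S=T^{\otimes g}$ and $\sigma=\tau^g$, and letting $g$ grow, we get
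$$\tau\widetilde R(T)\le\widetilde R(\tau\odot T).$$
A block diagonal first factor restricts $\langle\tau a,\tau b,c\rangle$ to $\tau\odot\langle a,b,c\rangle$, which proves (2). For (3), round all sides down to powers of two, and apply the inequality to each of the $O(\log^3N)$ formats. ∎

### 2.2 Definition and main theorem

Let $E$ be an $m\times n$ $r$-sub-permutation matrix. Its Rothe diagram $\mathcal D(E)$ is the set of positions $(i,j)$ such that there is no pivot $(i,j')$ with $j'\le j$ and no pivot $(i',j)$ with $i'\le i$.

**Definition 2.** Let $i_1>\dots>i_{m-r}$ be the zero rows of $E$, and $j_1>\dots>j_{n-r}$ its zero columns. The *virtual pivots* of $E$ are the positions $(i_s,j_s)$ for $1\le s\le\min(m,n)-r$.

**Definition 3.** The *weight* of $E$ is $\Phi(E)=\Phi_0(E)+\Phi_1(E)$, where
$$\Phi_0(E)=\max\sum_t\mu(|I_t|,|P_t|,|J_t|),\qquad \Phi_1(E)=\max\sum_t\mu(|P_t|,|P_t|,|Q_t|).$$
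In both maxima, the $P_t$ are pairwise disjoint sets of pivots. In the first, the $I_t\times J_t$ are pairwise disjoint subsets of $\mathcal D(E)$ with $P_t\prec I_t\times J_t$. In the second, each $Q_t$ is a set of pivots or virtual pivots with $P_t\prec Q_t$. The $Q_t$ may overlap.

Informally, $\Phi_0$ measures the products needed to check that entries of Schur complements vanish, and $\Phi_1$ measures the linear systems to be solved on the way. Note that $\Phi(E^T)=\Phi(E)$.

**Example 4.** Table 1 gives some weights, up to logarithmic factors and an additive $O(mn)$. The lower estimates come from choosing large blocks in Definition 3, and the upper estimates from Lemma 1(3). The first four cells all have rank $n$.

| $E$ | $\Phi(E)$ |
|---|---|
| $\mathrm{Rev}_n$ | $0$ |
| $n/k$ blocks $\mathrm{Id}_k$ along the anti-diagonal | $nk^{\omega-1}$ |
| $\mathrm{Diag}(\mathrm{Rev}_k,\mathrm{Rev}_{n-k})$ | $\mu(n,\min(k,n-k),n)$ |
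| $\mathrm{Id}_n$ | $n^\omega$ |
| $\mathrm{Diag}(\mathrm{Rev}_r,0)$, with $m\ge n$ | $\mu(m-r,r,n-r)+\mu(r,r,n-r)$ |

*Table 1. Weights of some cells.*

**Remark 5.** Let $E$ be a permutation matrix, read row by row. A pair $p\prec(i,j)$, with $p$ a pivot and $(i,j)\in\mathcal D(E)$, is an occurrence of the pattern $132$. Two distinct pivots preceding a third form a pattern $123$ or $213$. Since $\mu(a,b,c)\le abc$, the weight is at most $n^2$ plus twice the number of occurrences of these three patterns.

We now fix the model for the lower bound. An algebraic computation tree performs field operations with arbitrary constants and branches on zero tests. Over $\mathbb R$ it may also test signs. We allow it to guess field elements, and hence bits. The *cost* of a run is its number of multiplications, divisions and tests. Additions, multiplications by constants and guesses are free.

**Definition 6.** A tree *certifies $E$ at cost $\lambda$* if no run accepts a matrix outside $\mathcal C_E$, and every matrix of $\mathcal C_E$ has an accepting run of cost at most $\lambda$.

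A deterministic algorithm for $\mathcal R_A$ with cost at most $\lambda$ on $\mathcal C_E$ gives such a tree. So does a Las Vegas algorithm, which is correct for all its random choices, with expected cost at most $\lambda$ on each matrix of $\mathcal C_E$.

**Theorem 7.**

1. For every field $\mathrm K$ and every $\varepsilon>0$, there is a deterministic algorithm which computes $\mathcal R_A$ from $A\in\mathrm K^{m\times n}$ in $O(N^\varepsilon(mn+\Phi(\mathcal R_A)))$ operations.
2. There is an absolute constant $c$ such that, if a tree over $\mathbb R$ or $\mathbb C$ certifies $E$ at cost $\lambda$, then
$$\Phi(E)\le c\,(\lambda\log^3N+mn).\tag{1}$$
3. If a finite deterministic tree computes $\mathcal R_A$ on $\mathbb C^{m\times n}$, then every cell $\mathcal C_E$ has a dense Zariski open subset on which the cost $\lambda$ of the tree satisfies (1).

## 3 An algorithm sensitive to the rank profile matrix

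### 3.1 A column sweep with delayed updates

Let $S$ be a matrix with row rank profile $\Pi$, and let $\Lambda$ be the set of its other rows. Denote by $X(S)$ the unique matrix with $S_{\Lambda,*}=X(S)S_{\Pi,*}$. Both its rows and its columns are indexed by rows of $S$. It is *causal*, meaning that its entry $(i,i')$ vanishes unless $i'<i$. Products of causal matrices are causal.

The following is the usual composition rule for Gauss transforms (see Storjohann, 2000).

**Lemma 8.** Let $S=[S_1\ S_2]$, and let $\Pi_1,\Lambda_1,X_1$ be the above data for $S_1$. Put
$$S'=(S_2)_{\Lambda_1,*}-X_1(S_2)_{\Pi_1,*},$$
and let $\Pi_2,\Lambda_2,X_2$ be the data for $S'$. Then the pivots of $\mathcal R_S$ are those of $\mathcal R_{S_1}$ and those of $\mathcal R_{S'}$. Moreover,
$$X(S)=\big[\,(X_1)_{\Lambda_2,*}-X_2(X_1)_{\Pi_2,*}\quad X_2\,\big].\tag{2}$$

*Proof.* Subtract $X_1S_{\Pi_1,*}$ from the rows $\Lambda_1$. As $X_1$ is causal, this transformation is unit lower triangular and preserves $\mathcal R_S$. The rows $\Lambda_1$ become $[0\ S']$, while the rows $\Pi_1$ of $S_1$ are independent. So the rank of a leading sub-matrix is the sum of the ranks of its parts in $S_1$ and in $S'$. This proves the first claim. Formula (2) follows from
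$$S_{\Lambda_2,*}-(X_1)_{\Lambda_2,*}S_{\Pi_1,*}=X_2\big(S_{\Pi_2,*}-(X_1)_{\Pi_2,*}S_{\Pi_1,*}\big).\qquad∎$$

Applying $X_1$ to all of $S_2$ at once may waste work on rows which receive a pivot in the first few columns of $S_2$. We therefore keep the most recent update in factored form. A pivot is applied to a row on $s$ columns only after this row has survived the pivot by $s$ columns. This schedule is borrowed from relaxed multiplication (van der Hoeven, 2002). Storjohann and Yang (2015) use relaxation for matrix inversion, and Bauer (2021) also leaves a reduced matrix implicit.

Let $E=\mathcal R_A$. We add zero columns on the left of $A$ so that their total number is a power of two. A row is *alive* after column $j$ if it has no pivot in the columns up to $j$. For a set $C$ of columns, $\Pi(C)$ is the set of rows of the pivots in $C$. Column indices to the left of the matrix are allowed and carry no pivot.

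**Algorithm 1.** $\mathrm{Sweep}(J,M,Y,V)$

**Input:** a dyadic interval $J$ of $s$ columns. Let $H$ be the $s$ columns just before $J$, and $\Lambda$ the rows alive after $H$. The matrices $M\in\mathrm K^{\Lambda\times J}$, $Y\in\mathrm K^{\Lambda\times\Pi(H)}$ and $V\in\mathrm K^{\Pi(H)\times J}$ are such that $Y$ is causal and $S=M-YV$ has rank profile matrix $E_{\Lambda,J}$.

**Output:** $X(S)$. The pivots in $J$ are recorded.

1. If $s=1$, form $S$, record its topmost nonzero entry (if any) as a pivot, and return $X(S)$.
2. Split $J$ into halves $J_1,J_2$ and $H$ into halves $H_1,H_2$, from left to right.
3. $M_1\leftarrow M_{*,J_1}-Y_{*,\Pi(H_1)}V_{\Pi(H_1),J_1}$.
4. $X_1\leftarrow\mathrm{Sweep}(J_1,\,M_1,\,Y_{*,\Pi(H_2)},\,V_{\Pi(H_2),J_1})$. Set $\Pi_1=\Pi(J_1)$ and $\Lambda_1=\Lambda\setminus\Pi_1$.
5. $Y'\leftarrow Y_{\Lambda_1,*}-X_1Y_{\Pi_1,*}$.
6. $M_2\leftarrow M_{\Lambda_1,J_2}-Y'V_{*,J_2}$.
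7. $X_2\leftarrow\mathrm{Sweep}(J_2,\,M_2,\,X_1,\,M_{\Pi_1,J_2})$.
8. Return the matrix (2).

The initial call has $M=A$, with $Y$ and $V$ empty. The arguments of line 4 represent $S_{*,J_1}$. Those of line 7 represent
$$M_2-X_1M_{\Pi_1,J_2}=S_{\Lambda_1,J_2}-X_1S_{\Pi_1,J_2}.$$
Correctness thus follows from Lemma 8 by induction. The columns are settled from left to right.

### 3.2 Cost of a partial sweep

Each matrix product in Algorithm 1 is attached to two adjacent intervals $C,C'$ of columns, with $C$ on the left. Its nonzero terms are indexed by triples $(i,i',\kappa)$. Here $i$ is alive after $C'$, $i'\in\Pi(C)$, $i'<i$, and $\kappa$ takes at most $|C'|$ values. Table 2 lists the four cases.

| Line | $C$ | $C'$ | Range of $\kappa$ | $(i,i')$ indexes |
|---|---|---|---|---|
| 3 | $H_1$ | $H_2$ | $J_1$ | the left factor |
| 5 | $H$ | $J_1$ | $\Pi(J_1)$ | the result |
| 6 | $H$ | $J_1$ | $J_2$ | the left factor |
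| 8 | $J_1$ | $J_2$ | $\Pi(J_2)$ | the result |

*Table 2. The products of Algorithm 1.*

To perform such a product, group the pairs $i'<i$ by the smallest dyadic interval of rows containing both. Each group is a rectangle, with $i'$ in the upper half of the interval and $i$ in the lower half. We use one dense product for each nonempty rectangle.

**Lemma 9.** The dense products for a pair $(C,C')$ have total cost
$$O\big(N^\varepsilon\log^3N\cdot\mu(|I|,|P|,|C'|)\big),$$
for some set $P$ of pivots in $C$ and some set $I$ of rows alive after $C'$, with $P\prec I\times C'$.

*Proof.* Sort the rectangles into $O(\log^3N)$ classes, according to the length of their dyadic interval and to their two sides rounded down to powers of two. Consider a class of $\tau$ rectangles, each with between $a$ and $2a$ values of $i$, and between $k$ and $2k$ values of $i'$. By Lemma 1(1), it costs $O(N^\varepsilon\tau\mu(a,k,|C'|))$.

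The $\tau$ dyadic intervals are disjoint. Let $\tau'=\lceil\tau/2\rceil$, and cut the rows in the middle of the $\tau'$-th interval from the top. Let $P$ be the pivots of $C$ above the cut, and $I$ the alive rows below it. Then $|P|\ge\tau'k$ and $|I|\ge\tau'a$. Lemma 1(2) gives $\tau\mu(a,k,|C'|)\le2\mu(|I|,|P|,|C'|)$. It remains to take the class with the largest bound. ∎

A complete sweep can cost much more than the weight. For $E=\mathrm{Diag}(\mathrm{Rev}_r,0)$ with $m=2r$ and $n=r+1$, it computes a whole left nullspace, although the weight is nearly quadratic. The next proposition tells how far the sweep can safely go.

**Proposition 10.** Suppose that $m\le n$, and fix $\varepsilon>0$. Within $O(N^\varepsilon(mn+\Phi(E)))$ operations, Algorithm 1

1. terminates, if $r=m$;
2. settles all columns up to and including the zero column $j_{\lceil(n-r)/2\rceil}$ of Definition 2, if $r<m$.

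*Proof.* Apart from the dense products, a call on $s$ columns costs $O(ms+m\log N)$. This sums to $O(mn\log N)$.

Consider the products performed up to the stated moment. In each of them the interval $C'$ has already been settled. Group them by line and by recursion depth. There are $O(\log N)$ groups. Within a group, the intervals $C_t$ are pairwise disjoint, and so are the intervals $C'_t$. Let $I_t,P_t$ be given by Lemma 9, and discard the indices for which one of them is empty. Since $\varepsilon$ is arbitrary, it suffices to prove, for each group, that
$$\sum_t\mu(|I_t|,|P_t|,|C'_t|)=O(\Phi(E)).$$

Let $h_t\in I_t$ be a median. Each of the sets $I_t^-=\{i\in I_t:i\le h_t\}$ and $I_t^+=\{i\in I_t:i\ge h_t\}$ contains at least half of $I_t$.

Suppose first that at least half of the columns of $C'_t$ have no pivot in the rows up to $h_t$. Call this set of columns $J'_t$. As the rows of $I_t$ are alive after $C'_t$, we have $I_t^-\times J'_t\subseteq\mathcal D(E)$. These rectangles are pairwise disjoint and $P_t\prec I_t^-\times J'_t$. So these indices $t$ contribute at most $4\Phi_0(E)$.

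For the other indices, let $P'_t$ be the set of pivots of $C'_t$ strictly above row $h_t$. Since row $h_t$ is alive, $|P'_t|\ge|C'_t|/2$. Let $G_t$ be the larger of $P_t$ and $P'_t$. It lies above $I_t^+$, and
$$\mu(|I_t|,|P_t|,|C'_t|)\le4\mu(|G_t|,|G_t|,|I_t^+|).$$
We construct a set $Q_t$ of pivots or virtual pivots with $G_t\prec Q_t$ and $|Q_t|\ge|I_t^+|/4$.

- If at least half of the rows of $I_t^+$ contain a pivot, take these pivots. They lie to the right of $C'_t$, because their rows are alive.
- Otherwise $I_t^+$ contains $z\ge|I_t^+|/2$ zero rows of $E$, and we are in case (2). Take the virtual pivots $(i_s,j_s)$ with $s\le\lceil z/2\rceil$. They exist because $z\le m-r\le n-r$. Their rows are at least $h_t$. Their columns are zero columns of index at least $j_{\lceil(n-r)/2\rceil}$, so they lie to the right of all settled pivots.

The sets $G_t$ equal to $P_t$ are pairwise disjoint, and so are those equal to $P'_t$. Hence these indices contribute at most $32\Phi_1(E)$. ∎

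### 3.3 Alternating rows and columns

A zero column of $\mathcal R_A$ marks a column of $A$ which depends on the previous ones. Deleting it from $A$ therefore just deletes it from $\mathcal R_A$. The same holds for rows. We sweep in both directions under a budget, delete the dependent rows and columns found, and start again.

**Algorithm 2.** Rank profile matrix

**Input:** $A\in\mathrm K^{m\times n}$. **Output:** $\mathcal R_A$.

For $\beta=mn,\,2mn,\,4mn,\dots$, set $A'\leftarrow A$ and repeat the following $2\lceil\log_2N\rceil+2$ times.

1. Run Algorithm 1 on $A'$ and on $A'^T$, each for at most $\beta$ operations.
2. If one run terminates, it gives $\mathcal R_{A'}$. Reinsert the deleted rows and columns as zeros, and return the result.
3. Delete from $A'$ the columns settled without a pivot by the first run, and the rows settled without a pivot by the second.

*Proof of Theorem 7(1).* Any returned result is correct, by the observation above and because $\mathcal R_{A^T}=\mathcal R_A^T$.

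Line 3 removes leftmost zero columns and topmost zero rows of $\mathcal R_{A'}$. So the diagram and the virtual pivots of the new matrix are among those of the old one, and the weight does not increase. Consequently there is a bound $\beta_0=O(N^\varepsilon(mn+\Phi(\mathcal R_A)))$ for which Proposition 10 applies to every $A'$ encountered, after transposition if $A'$ has more rows than columns.

Let $\beta\ge\beta_0$, and let $a$ and $b$ be the numbers of zero rows and zero columns of $\mathcal R_{A'}$. If $ab=0$, one of the runs terminates. If $1\le a\le b$, at most $\lceil b/2\rceil-1<b/2$ zero columns remain after line 3. The case $1\le b\le a$ is symmetric. Thus $ab\le N^2$ is at least halved by each repetition, and the algorithm returns for this value of $\beta$. The total cost is $O(\beta_0\log N)$, and $\varepsilon$ is arbitrary. ∎

## 4 How fast can a rank profile matrix be certified?

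We first show that minimizing a linear form over a cheaply certified set gives a function whose third derivatives have small border rank. We then find slices of $\mathcal C_E$ on which these derivatives are the direct sums of Definition 3.

### 4.1 From certificates to cubic forms

A *system of size $\lambda$* consists of finitely many real affine equations and at most $\lambda$ equations $\ell\ell'=\ell''$, where $\ell,\ell',\ell''$ are affine forms. A set has a *description of size $\lambda$* if it is a finite union of coordinate projections of solution sets of such systems. Preimages under affine maps have descriptions of the same size.

**Lemma 11.** If a tree over $\mathbb R$ or $\mathbb C$ certifies $E$ at cost $\lambda$, then the set of real matrices of $\mathcal C_E$ has a description of size $O(\lambda)$.

*Proof.* A complex tree is simulated on real and imaginary parts, with a constant factor in the cost. There are finitely many accepting paths of cost at most $\lambda$. For each of them, introduce a variable for every guess and every intermediate result. Multiplications, linear steps and outcomes $f=0$ are equations of the allowed kinds. With new variables $u,v$, the outcome $f\ne0$ becomes $fu=1$, the outcome $f\ge0$ becomes $u^2=f$, and the outcome $f>0$ becomes $u^2=v$, $fv=1$. A division by $f$ becomes a multiplication by $u$, with $fu=1$. ∎

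We use the following facts on semialgebraic sets (Bochnak et al., 1998; van den Dries, 1998).

- Sets and functions defined from semialgebraic ones by first order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on an open subset of $\mathbb R^d$ is $C^3$ outside a relatively closed semialgebraic set of dimension less than $d$.
- A semialgebraic function on $(0,1)$ has a limit in $[-\infty,+\infty]$ at $0$.
- For nonempty semialgebraic $Z$, $\dim(\overline Z\setminus Z)<\dim Z$.
- A semialgebraic set with empty interior is nowhere dense. By Baire's theorem, if countably many semialgebraic sets cover a ball, one of them therefore contains a ball.

Let $\Sigma_\lambda$ be the closure of the set of cubic forms which are sums of $\lambda$ products of three linear forms. The *cubic term* of a function at a point is the homogeneous part of degree three of its Taylor expansion.

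Call a semialgebraic function on an open set *$\lambda$-tame* if every ball of its domain contains a ball on which the function is $C^3$ and has all its cubic terms in $\Sigma_\lambda$. By continuity, its cubic term is then in $\Sigma_\lambda$ at every point near which it is $C^3$.

**Lemma 12.** Let $\mathcal U\subseteq\mathbb R^d$ be a ball, and let $\varphi_\theta(u)$ be semialgebraic in $(u,\theta)\in\mathcal U\times(0,\theta_0)$. If every $\varphi_\theta$ is $\lambda$-tame and $\varphi_\theta$ converges pointwise to a real function $\varphi_0$ as $\theta\to0$, then $\varphi_0$ is $\lambda$-tame.

*Proof.* The family is $C^3$ in $(u,\theta)$ outside a set $Z$ of dimension at most $d$. The part of $\overline Z$ in $\theta=0$ has dimension less than $d$. So, starting from any ball, we can shrink it and decrease $\theta_0$ until both $\varphi_0$ and the family are $C^3$.

Let $g(u,\theta)$ be semialgebraic and $C^1$, and suppose that it tends to $0$ with $\theta$ for every $u$ in a ball. We claim that $\partial g/\partial u_k$ does so too on a smaller ball. Every point $u$ where it does not belongs, for some integer $h>1/\theta_0$, to
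$$Z_h=\{u:\ |\partial g/\partial u_k(u,\theta)|>1/h\ \text{ for all }0<\theta<1/h\}.$$
If $Z_h$ contained a segment $[u,u']$ parallel to the $k$-th axis, the mean value theorem would give $|g(u',\theta)-g(u,\theta)|\ge\|u'-u\|/h$ for all small $\theta$. This is impossible. Hence no $Z_h$ contains a ball, and the set where the derivative tends to $0$ must contain one.

Apply the claim repeatedly, starting with $g=\varphi_\theta-\varphi_0$. On some ball, all third derivatives of $\varphi_\theta$ converge to those of $\varphi_0$. Since $\Sigma_\lambda$ is closed, the lemma follows. ∎

**Proposition 13.** Let $\Omega\subseteq\mathbb R^d\times\mathbb R^e$ have a description of size $\lambda$. Let $\Omega'$ be a semialgebraic subset which is open and closed in $\Omega$. Let $F:\mathbb R^d\to\mathbb R^e$ be polynomial, and let $\Xi\subseteq\mathbb R^e$ be open. Suppose that
$$\inf\{\xi\cdot z:(x,z)\in\Omega'\}=\xi\cdot F(x)\tag{3}$$
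for all $\xi\in\Xi$ and all $x$ in a dense open set. Then the cubic term of $\varphi(x,\xi)=\xi\cdot F(x)$ at every point of $\mathbb R^d\times\Xi$ belongs to $\Sigma_\lambda$.

The equations of a description may be highly singular along their solutions, so we perturb them, as Bürgisser (2004) does for factors of high multiplicity. The computation of the third derivative below is the "$2n+1$ rule" of perturbation theory.

*Proof.* Write $u=(x,\xi)$. Every ball of $\mathbb R^d\times\Xi$ contains a ball $\mathcal U$ on which (3) holds with a single system of the description. It suffices to show that $\varphi$ is $\lambda$-tame on $\mathcal U$.

Let $q_k(x,v)=0$ be the equations of this system, where $v$ consists of $z$ and the auxiliary variables. Its solution set is the disjoint union of two closed sets: the part $W'$ above $\Omega'$, and the remaining part $W''$. Let $\mathcal O$ be the open set of points strictly closer to $W'$ than to $W''$, or the whole space if $W''$ is empty. Then $W'\subseteq\mathcal O$ and $\overline{\mathcal O}\cap W''=\emptyset$. For $\delta,\theta>0$, put
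$$G(u,v)=\xi\cdot z+\delta\|v\|^2+\theta^{-1}\sum_kq_k(x,v)^2,$$
$$\varphi_{\delta,\theta}(u)=\min_{v:\,(x,v)\in\overline{\mathcal O}}G(u,v),\qquad \varphi_\delta(u)=\min_{v:\,(x,v)\in W'}\big(\xi\cdot z+\delta\|v\|^2\big).$$
These minima exist, since the functions are coercive and the sets are closed and nonempty. They are semialgebraic in all their arguments. By (3), $\varphi_\delta\to\varphi$ pointwise as $\delta\to0$. By Lemma 12, it is enough to prove that each $\varphi_\delta$ is $\lambda$-tame.

Fix $\delta$. We have $\varphi_{\delta,\theta}\le\varphi_\delta$. So, for fixed $u$ and $\theta\to0$, the minimizers of $G$ stay bounded and $\sum q_k^2$ tends to $0$ on them. Their cluster points are solutions of the system in $\overline{\mathcal O}$, and thus lie in $W'$. It follows that $\varphi_{\delta,\theta}(u)\to\varphi_\delta(u)$. It also follows that, for some integer $h$, all minimizers lie in $\mathcal O$ whenever $\theta<1/h$. By Baire's theorem, every ball of $\mathcal U$ contains a ball on which one value of $h$ works. By Lemma 12 again, it remains to prove that $\varphi_{\delta,\theta}$ is $\lambda$-tame on this ball for $\theta<1/h$.

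Choose a semialgebraic minimizer $v(u)$. It is $C^3$ on a dense open set. Since it lies in $\mathcal O$, it satisfies
$$\partial_vG(u,v(u))=0.\tag{4}$$
For a direction $w$, let $\gamma(t)=(u+tw,\,v(u+tw))$. Then
$$(G\circ\gamma)'''=D^3G[\gamma',\gamma',\gamma']+3D^2G[\gamma',\gamma'']+DG[\gamma'''].$$
The vectors $\gamma''$ and $\gamma'''$ have zero $u$-component. So the last term vanishes by (4), and the middle term vanishes by the derivative of (4) along $\gamma$. The cubic term of $\varphi_{\delta,\theta}$ is therefore that of $G$, composed with the linear map $w\mapsto\gamma'(0)$.

Only the equations $q_k=\ell\ell'-\ell''$ contribute to the cubic term of $G$. The cubic term of $q_k^2$ is twice the product of the differential of $q_k$ and the linear parts of $\ell$ and $\ell'$. There are at most $\lambda$ such products. ∎

If a trilinear form belongs to $\Sigma_\lambda$, it is a limit of tensors of rank at most $6\lambda$. Indeed, the trilinear part of a product of three linear forms has rank at most $6$. With Lemma 1(3), we obtain, for sides at most $N$,
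$$\bigoplus_t\langle a_t,b_t,c_t\rangle\in\Sigma_\lambda\quad\Longrightarrow\quad\sum_t\mu(a_t,b_t,c_t)=O(\lambda\log^3N).\tag{5}$$

### 4.2 The diagram

**Lemma 14.** Two matrices of $\mathcal C_E$ which agree outside $\mathcal D(E)$ are equal.

*Proof.* Otherwise, let $(i,j)\in\mathcal D(E)$ be the lexicographically first position where they differ. Their leading $i\times j$ sub-matrices are $\left[\begin{smallmatrix}M&u\\v&x\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}M&u\\v&x'\end{smallmatrix}\right]$. In both, the last row depends on the previous rows and the last column depends on the previous columns. Write $u=M\kappa$ and $[v\ \ x]=\rho\,[M\ \ u]$. Then $x=\rho M\kappa=v\kappa$. Likewise $x'=v\kappa$, a contradiction. ∎

For one square block and deterministic trees, the next statement amounts to the theorem of Chen (2026).

**Proposition 15.** If the real cell $\mathcal C_E$ has a description of size $\lambda$, then $\Phi_0(E)=O(\lambda\log^3N)$.

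*Proof.* Take a family $(I_t,P_t,J_t)$ attaining $\Phi_0(E)$. Let $X$ be the $m\times m$ matrix with independent variables at the positions $(i,\mathrm{row}\,p)$, for $(i,p)\in\bigcup_t I_t\times P_t$. Let $Y$ be the $n\times n$ matrix with independent variables at the positions $(\mathrm{col}\,p,j)$, for $(p,j)\in\bigcup_t P_t\times J_t$. All other entries are zero. Then $X$ is strictly lower triangular and $Y$ is strictly upper triangular, so
$$(\mathrm{Id}+X)E(\mathrm{Id}+Y)=E+XE+EY+XEY\in\mathcal C_E.$$
By the disjointness conditions, $XEY$ is supported on $\bigcup_t I_t\times J_t$, and its blocks are independent products of formats $(|I_t|,|P_t|,|J_t|)$.

Let $Z$ range over the matrices with this support. By Lemma 14, the matrix $E+XE+EY+Z$ belongs to $\mathcal C_E$ exactly when $Z=XEY$. The graph $\Omega$ of $F(X,Y)=XEY$ is thus an affine preimage of $\mathcal C_E$. Apply Proposition 13 with $\Omega'=\Omega$ and $\xi$ unrestricted. The cubic term at the origin is $\bigoplus_t\langle|I_t|,|P_t|,|J_t|\rangle$, and (5) concludes. ∎

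### 4.3 The pivots

A pivot imposes an inequation, so it does not give the graph of a map. We choose instead a slice on which a Schur complement is symmetric. The condition that this complement be positive definite is then both open and closed on the slice, and minimization leads to the apex of the cone. As in Baur and Strassen (1983) and Andrews (2022), matrix multiplication appears as the trace of a triple product.

**Proposition 16.** If the real cell $\mathcal C_E$ has a description of size $\lambda$, then $\Phi_1(E)=O(\lambda\log^3N+mn)$.

*Proof.* Take a family $(P_t,Q_t)$ of nonempty sets attaining $\Phi_1(E)$. We first normalize it, losing a constant factor and an additive $O(mn)$ in the sum.

(a) We may assume that the $Q_t$ contain only pivots, or that they contain only virtual pivots. To obtain this, keep the more frequent kind in each $Q_t$, and then the heavier of the two resulting subfamilies.

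(b) We may assume that $\bigcup_t P_t$ and $\bigcup_t Q_t$ are disjoint. Color all their elements red or blue, independently and uniformly. Keep the red part of each $P_t$ and the blue part of each $Q_t$. Since $P_t\cap Q_t=\emptyset$, both sets keep at least half of their elements with probability at least $1/4$. Some coloring therefore preserves $1/32$ of the sum.

(c) We may assume that $|P_t|\ge4$ and $|Q_t|\ge2$. The other terms add up to at most $r^2+9r\min(m,n)\le10mn$.

Choose in $P_t$ four disjoint subsets $P_t^1,\dots,P_t^4$ of size $k_t=\lfloor|P_t|/4\rfloor$, which follow one another from left to right. Choose in $Q_t$ two disjoint subsets $Q_t^1,Q_t^2$ of size $b_t=\lfloor|Q_t|/2\rfloor$. It suffices to bound $\sum_t\mu(b_t,k_t,k_t)$.

*The slice.* Let $Q=\bigcup_t Q_t$, and let $P$ be the set of all pivots outside $Q$. The elements of $P\cup Q$ occupy distinct rows and distinct columns. We identify a square matrix indexed by $P\cup Q$ with the $m\times n$ matrix which has its entry $(p,q)$ at $(\mathrm{row}\,p,\mathrm{col}\,q)$, and zeros elsewhere.

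Let $x$ be a collection of independent variable matrices $X_t,Y_t,Z_t$, of sizes $b_t\times k_t$, $k_t\times k_t$ and $k_t\times b_t$. Define three matrices by their nonzero blocks:

- $X\in\mathbb R^{Q\times P}$ has $X_t$ on $Q_t^1\times P_t^1$ and $Z_t^T$ on $Q_t^2\times P_t^3$;
- $Y\in\mathbb R^{P\times P}$ has $Y_t$ on $P_t^1\times P_t^2$ and $Y_t^T$ on $P_t^3\times P_t^4$;
- $Z\in\mathbb R^{P\times Q}$ has $Z_t$ on $P_t^2\times Q_t^2$ and $X_t^T$ on $P_t^4\times Q_t^1$.

As the sets $P_t^k$ are pairwise disjoint, these blocks do not overlap, and $Y^2=0$ and $XZ=0$. The product $XYZ$ is the sum over $t$ of the block $X_tY_tZ_t$ on $Q_t^1\times Q_t^2$ and of its transpose on $Q_t^2\times Q_t^1$. It is therefore symmetric.

For a symmetric matrix $\Delta\in\mathbb R^{Q\times Q}$, put $S=\Delta+XYZ$ and
$$A(x,\Delta)=\begin{bmatrix}\mathrm{Id}+Y&Z\\X&\Delta\end{bmatrix}=\begin{bmatrix}\mathrm{Id}&0\\X-XY&\mathrm{Id}\end{bmatrix}\begin{bmatrix}\mathrm{Id}&0\\0&S\end{bmatrix}\begin{bmatrix}\mathrm{Id}+Y&Z\\0&\mathrm{Id}\end{bmatrix}.$$
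The off-diagonal entries of the left factor lie in the sets $Q_t\times P_t$. Since $P_t\prec Q_t$, this factor is unit lower triangular in the original order of the rows. Every nonzero off-diagonal entry $(p,q)$ of the right factor has $\mathrm{col}\,p<\mathrm{col}\,q$. So this factor is unit upper triangular in the original order of the columns.

Hence $A(x,\Delta)$ has the same rank profile matrix as the middle factor, and its rank is $|P|+\operatorname{rank}S$. There are two cases.

- If $Q$ consists of virtual pivots, then $|P|=r$. So $A(x,\Delta)\in\mathcal C_E$ if and only if $S=0$.
- If $Q$ consists of pivots, then $|P|+|Q|=r$. So $A(x,\Delta)\in\mathcal C_E$ implies that $S$ is nonsingular. Moreover, $S=\eta\,\mathrm{Id}$ with $\eta>0$ implies $A(x,\Delta)\in\mathcal C_E$.

*The minimization.* The set $\Omega=\{(x,\Delta):A(x,\Delta)\in\mathcal C_E\}$ is an affine preimage of $\mathcal C_E$. Let $\Omega'$ be the subset where $S$ is positive semidefinite. It is closed in $\Omega$. It is also open in $\Omega$: in the first case it equals $\Omega$, and in the second it is the subset where $S$ is positive definite.

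Equip the symmetric matrices with the inner product $\operatorname{tr}(\xi\Delta)$, and let $\Xi$ be the positive definite cone. For $\xi\in\Xi$ and fixed $x$, the quantity $\operatorname{tr}(\xi S)$ is nonnegative on $\Omega'$, and its infimum is $0$ in both cases. Thus (3) holds with $F(x)=-XYZ$. By Proposition 13 at the point $(0,\xi)$, the cubic form
$$-\operatorname{tr}(\xi XYZ)=-2\sum_t\operatorname{tr}\big(\xi_{Q_t^2,Q_t^1}X_tY_tZ_t\big)$$
in the variables $x$ belongs to $\Sigma_\lambda$.

Each determinant $\det\xi_{Q_t^2,Q_t^1}$ is a nonzero polynomial on the symmetric matrices. Since $\Xi$ is open, we can choose $\xi\in\Xi$ for which none of them vanishes. After an invertible linear change of the variables $X_t$, the cubic form is then $\bigoplus_t\langle b_t,k_t,k_t\rangle$, and (5) concludes. ∎

Lemma 11 and Propositions 15 and 16 prove Theorem 7(2).

### 4.4 Almost all matrices of a complex cell

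*Proof of Theorem 7(3).* The cell $\mathcal C_E$ is an orbit of a connected algebraic group, hence irreducible. So a dense Zariski open subset $\mathcal G$ of $\mathcal C_E$ follows a single path of the tree. Let $\lambda$ be the cost of this path. Every matrix following it belongs to $\mathcal C_E$.

Consider the affine slice $A(x,z)$ of Proposition 15 or 16. In each proof, the infimum (3) is reached or approached along a polynomial family of matrices of $\mathcal C_E$. This family is $z=F(x)$, or $z=F(x)+\eta\,\mathrm{Id}$ with $\eta>0$. Choose constant nonsingular lower and upper triangular matrices $L_0$ and $U_0$ such that $L_0A(x,z)U_0\in\mathcal G$ for one member of the family.

Take a polynomial which vanishes on $\mathcal C_E\setminus\mathcal G$ but not at this matrix. Its restriction to the translated family is a nonzero polynomial in $x$, or in $(x,\eta)$. So, for all real $x$ outside a proper algebraic set, the translated family lies in $\mathcal G$, for all small $\eta>0$ when $\eta$ is present.

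Now replace $\Omega$ by the set of real $(x,z)$ for which $L_0A(x,z)U_0$ follows the path. Linear operations are free, so this set has a description of size $O(\lambda)$, as in Lemma 11. It is contained in the former $\Omega$, and its intersection with the former $\Omega'$ is open and closed in it. Equation (3) still holds for $x$ in a dense open set. Both proofs then apply unchanged and give (1). ∎

## 5 Relations with rank sensitive bounds

A decomposition $A=PLUQ$, with permutation matrices $P$ and $Q$, reveals the rank profile matrix if $P\,\mathrm{Diag}(\mathrm{Id}_r,0)\,Q=\mathcal R_A$. Dumas et al. (2016, §6) derive from it, by permutations alone, the row and column echelon forms and the generalized Bruhat decomposition.

**Corollary 17.** Over any field and for any $\varepsilon>0$, a PLUQ decomposition revealing the rank profile matrix of an $m\times n$ matrix of rank $r\ge1$ can be computed deterministically in $O(N^\varepsilon\mu(m,r,n))$ operations.

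*Proof.* The direct sum defining $\Phi_0$ is a restriction of $\langle m,r,n\rangle$, as in Proposition 15. The one defining $\Phi_1$ is a restriction of $\langle r,r,\min(m,n)\rangle$, obtained with a block diagonal first factor. By Lemma 1(3), $\Phi(E)=O(\mu(m,r,n)\log^3N)$. Since $mn\le\mu(m,r,n)$, Theorem 7(1) gives $\mathcal R_A$ within the bound.

Permute the pivots onto the diagonal, by increasing row index. The pivots in the first $i$ rows give the row and column rank profiles of $A_{1..i,*}$, so they define a nonsingular sub-matrix. The leading $r\times r$ block of the permuted matrix therefore has nonzero leading principal minors. Its LU factors and their inverses cost $O(r^{\omega+\varepsilon})$. The rest of $L$ and $U$ is given by two products, of formats at most $(m,r,r)$ and $(r,r,n)$. ∎

One always has $\mu(m,r,n)=O(mnr^{\omega-2})$. Let $\alpha$ be the dual exponent, that is, the supremum of the $\kappa$ with $\mu(n,\lfloor n^\kappa\rfloor,n)=n^{2+o(1)}$. It is positive (Coppersmith, 1982), and a recent preprint gives $\alpha>0.465$ in characteristic zero (OpenAI, 2026). For $m=n$ and $r\le n^\alpha$, Corollary 17 gives the cost $O(n^{2+\varepsilon})$. By convexity of the rectangular exponent, it improves the exponent of $n^2r^{\omega-2}$ for every $r=n^\kappa$ with $0<\kappa<1$, unless $\omega=2$.

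**Remark 18.** The introduction of Dumas et al. (2016) announces the bound $(r^\omega+mn)^{1+o(1)}$ as Las Vegas, while their Section 7 proves it as Monte Carlo. For trees over $\mathbb R$ or $\mathbb C$, the Las Vegas form would imply $\omega=2$. Indeed, suppose that $\omega>2$, and take $m=n$ and $r=\lfloor n^{2/\omega}\rfloor$. The announced bound is then $n^{2+o(1)}$. The last cell of Table 1 has weight $\Omega(\mu(n,r,n))$. By symmetry and submultiplicativity, $\mu(n,r,n)\ge(n^2r)^{\omega/3}=\Omega(n^{2+2(\omega-2)/3})$, which contradicts (1).

Three questions remain open. The first is the cost of each cell for Monte Carlo algorithms, which by Remark 18 is not given by $\Phi$ if $\omega>2$. The second is the cost on each cell of writing out the triangular factors, for which Corollary 17 only gives a bound in terms of the rank. The third is the lower bound in positive characteristic, where the argument of Section 4.1 is not available.
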